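# Uniform rates for wavelet estimation in nonparametric regression with repeated measurements: an exact ρ-mixing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a Hölder regression function from $m$ curves observed on a common grid. The errors have bounded variances, are arbitrarily dependent within a curve, and are ρ-mixing across curves with $\sum_i\rho(2^i)<\infty$. For sufficiently fine grids, the minimax rate in the supremum norm is $\sqrt{\log m/m}$ if and only if the prescribed bound on $\rho$ decays polynomially, with any positive exponent. A wavelet estimator with clipped coefficients then attains this rate almost surely. Under the bound $(\log t)^{-\alpha}$, $\alpha>1$, the minimax rate is $m^{-1/2}\exp\{(c+o(1))\log m/\log\log m\}$, and we determine $c$. For the linear wavelet estimator under polynomial mixing, we give a series criterion for almost sure rates, which is necessary in the worst case when the grids are pairwise disjoint. For stationary, mean square continuous errors we also obtain asymptotic normality under $\sum_i\rho(2^i)<\infty$, with a functional version under further moment and Hölder conditions.

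**Keywords:** repeated measurements; wavelet; ρ-mixing; φ-mixing; strong convergence rate; minimax rate

## 1 Introduction

We study the regression model with repeated measurements

$$Y^{(j)}(x_i)=g(x_i)+e^{(j)}(x_i),\qquad 1\le j\le m,\quad 1\le i\le n.\tag{1.1}$$

Here $g$ is an unknown function on $\mathcal I=[0,1]$, the design points $x_1\le\dots\le x_n$ are nonrandom, and $e^{(j)}(\cdot)$ is the centered error curve of the $j$th unit.

Hart and Wehrly [1] analyzed kernel estimators for uncorrelated units, and Fraiman and Iribarren [2] allowed weak dependence between units. Zhou, Lin and Yin [3] brought the wavelet estimator of Antoniadis *et al.* [4] to this model. They assume bounded variances and $\sum\rho(t)<\infty$ or $\sum\varphi^{1/2}(t)<\infty$, and put no structure on the errors within a unit. Their Theorem 2.4 states an almost sure uniform rate, which is at best $m^{-d}$ with $d<1/2$. Their Theorem 2.5 gives pointwise asymptotic normality under a somewhat faster mixing rate. Zhou and Lin [5] treated negatively associated errors.

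Sharper uniform results are known under more structure. For independent curves, Li and Hsing [6] obtained the almost sure rate $\sqrt{\log m/m}$ for dense random designs under moment conditions on the supremum of the process. Berger *et al.* [7] found minimax rates for independent curves with Hölder paths and independent measurement noise. For dependent curves, Dette and Hu [8] proved upper bounds under sub-Gaussian tails and polynomial absolute regularity, with exponent above 2 in the time series case. Bastian and Kutta [9] constructed confidence bands under geometric physical dependence and a fourth moment of the supremum. These results do not determine how much dependence uniform estimation can tolerate.

We answer that question for the error structure of [3], with $g$ Hölder of order $\gamma\le1$. In the first two items the grid has mesh $O(1/n)$ and $n\ge m^{1/(2\gamma)}$.

1. With two moments, a clipped wavelet estimator has the almost sure uniform rate $\sqrt{\log m/m}$ if $\rho(t)=O(t^{-\alpha})$ for some $\alpha>0$, or if $\sum\varphi^{1/2}(2^i)<\infty$.
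2. This rate is minimax. If the prescribed bound on $\rho$ does not decay polynomially, no estimator attains it over the whole class. For logarithmic bounds we find the exact leading constant in the exponent of the loss.
3. For the linear estimator under polynomial mixing, we give a series criterion that is sharp for pairwise disjoint designs. It shows that Theorem 2.4 of [3] fails as stated, so clipping or some further assumption is needed.
4. The mixing condition in Theorem 2.5 of [3] can be lowered to $\sum\rho(2^i)<\infty$. Clipping does not change the limit when its variance is positive. With more moments and mean square Hölder errors, the linear estimator satisfies a functional central limit theorem.

The clipping is a variant of the median-of-means method of Nemirovsky and Yudin [10]. Lerasle and Oliveira [11] used that method for absolutely regular and φ-mixing data, and Lovas and Tukora [12] for α-mixing data. Our φ-mixing case is the standard argument. The ρ-mixing case uses the dyadic induction of Peligrad [13] and Shao [14], carried to moments whose order grows with the sample size. The lower bound hides a rare large value, as in Devroye *et al.* [15]. Its new ingredient is a renewal process with long empty stretches and very small maximal correlation.

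Let $\mathcal F_s^t$ be generated by all $e^{(j)}(x)$ with $s\le j\le t$ and $x\in\mathcal I$. For σ-fields $\mathcal A,\mathcal B$, let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|\operatorname{corr}(X,Y)|$ over $X\in L^2(\mathcal A)$ and $Y\in L^2(\mathcal B)$. The mixing coefficients are

$$\rho(t)=\sup_s\rho(\mathcal F_1^s,\mathcal F_{s+t}^\infty),\qquad \varphi(t)=\sup_s\ \sup_{A\in\mathcal F_1^s,\,P(A)>0,\,B\in\mathcal F_{s+t}^\infty}|P(B\mid A)-P(B)|.$$

The same notation is used for real sequences. Recall that $\rho(t)\le2\varphi^{1/2}(t)$; see [16].

Section 2 defines the estimators and states the theorems. Section 3 contains the proofs, and Section 4 discusses their scope.

## 2 Estimators and main results

Let $0=s_0\le\dots\le s_n=1$ with $x_i\in[s_{i-1},s_i]$. Put $A_i=[s_{i-1},s_i]$, except that $A_1$ is extended to $-\infty$ and $A_n$ to $+\infty$. Let $\phi$ be a scaling function supported in $[-M,M]$, with $M$ an integer. At resolution level $k$, for integers $-M\le l\le2^k+M$, set

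$$w_{li}=2^k\int_{A_i}\phi(2^ks-l)\,ds,\qquad \xi_l^{(j)}=\sum_{i=1}^nw_{li}Y^{(j)}(x_i),\qquad \bar\xi_l=\frac1m\sum_{j=1}^m\xi_l^{(j)}.$$

The linear wavelet estimator is

$$\hat g(x)=\sum_l\bar\xi_l\,\phi(2^kx-l).\tag{2.1}$$

It equals the estimator of [3] except within $2M2^{-k}$ of the endpoints, where the extended cells correct the boundary bias.

Let $K$ be a power of two with $4\le K\le m/2$, and let $h=\lfloor m/(2K)\rfloor$. For $1\le u\le K$, let $\bar\xi_{l,u}$ be the average of $\xi_l^{(j)}$ over $2(u-1)h<j\le(2u-1)h$. Let $Q_l^-$ and $Q_l^+$ be the $(K/4)$th smallest and the $(K/4)$th largest of these block means. The clipped wavelet estimator is

$$\tilde g(x)=\sum_l\tilde\xi_l\,\phi(2^kx-l),\qquad \tilde\xi_l=\operatorname{median}(Q_l^-,\bar\xi_l,Q_l^+).\tag{2.2}$$

The design and $n,k,K$ may depend on $m$, and limits are taken as $m\to\infty$. The letters $c,C,C_1,\dots$ denote positive constants. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal I$ and $\|\cdot\|_p$ for the norm of $L^p(P)$. Fix a nonincreasing function $r:[1,\infty)\to(0,1]$ with $\sum_ir(2^i)<\infty$. The assumptions are as follows.

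- **A1.** $Ee^{(j)}(x)=0$ and $E|e^{(j)}(x)|^2\le1$ for all $j,x$.
- **A2.** $\rho(t)\le r(t)$ for all integers $t\ge1$.
- **A3.** $|g(x)-g(y)|\le|x-y|^\gamma$ on $\mathcal I$, where $0<\gamma\le1$.
- **A4.** $\phi$ is continuous and supported in $[-M,M]$, and $\sum_{l\in\mathbb Z}\phi(x-l)=1$ for all $x$. In particular $\int\phi=1$.
- **A5.** $\max_i(s_i-s_{i-1})\le C/n$.

**Remark 2.1** Both estimators are scale equivariant, so the constants 1 in (A1) and (A3) are only a normalization. Continuous Daubechies scaling functions satisfy (A4). If $\sum\varphi^{1/2}(2^i)<\infty$, then (A2) holds for a suitable $r$.

The rates involve the quantities

$$\beta(t)=\log_2\min\{1/r(t),\,t\},\qquad \kappa_m(\beta,\theta)=\beta\,m^{\theta/\beta}.$$

**Remark 2.2** Since $\beta(t)\to\infty$, we have $\kappa_m(\beta(m^a),\theta)=m^{o(1)}$ for fixed $a,\theta>0$. We call $r$ *polynomial* if $r(t)=O(t^{-\alpha})$ for some $\alpha>0$. In that case $\kappa_m(\beta(m^a),\theta)\asymp\log m$.

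**Theorem 2.1** *Assume (A1)–(A5) and $2^k=O(m^d)$ for some $d>0$. Fix $b>0$, $\theta>b+d$ and $0<a<1$.*

*(a) There is $C_0=C_0(b,d,\theta)$ such that, if $K$ is the least power of two with $K\ge C_0\kappa_m(\beta(m^a),\theta)$, then for all large $m$*

$$P\Big(\|\tilde g-g\|_\infty>C\big(n^{-\gamma}+2^{-k\gamma}+\sqrt{K/m}\big)\Big)\le Cm^{-b},\tag{2.3}$$

*uniformly in $g$ and in the law of the errors.*

*(b) If in addition $\varphi(t)\to0$, then (2.3) holds for all large $m$ when $K$ is the least power of two with $K\ge\theta\log_2m$.*

*In particular, let $b>1$, $2^k\asymp m^{1/(2\gamma)}$ and $n\ge m^{1/(2\gamma)}$. In case (a) with polynomial $r$, and in case (b),*

$$\|\tilde g-g\|_\infty=O\big(\sqrt{\log m/m}\big)\quad\text{a.s.}$$

Let $\mathcal P$ be the class of models (1.1) that satisfy (A1)–(A3) and have identically distributed error curves.

**Theorem 2.2** *Let $0<\theta<1/(2\gamma)$. There is $c>0$ such that, for all large $m$, every design of any size $n$, and every estimator $g^*$,*

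$$\sup_{\mathcal P}P\Big(\|g^*-g\|_\infty\ge c\big(n^{-\gamma}+\sqrt{\kappa_m(\beta(m),\theta)/m}\big)\Big)\ge\frac14 .$$

*For the subclass with independent curves, the same holds with $\log m$ in place of $\kappa_m(\beta(m),\theta)$.*

Define the minimax error $\mathcal R_m$ as the infimum of those $\varepsilon$ for which some estimator satisfies $\sup_{\mathcal P}P(\|g^*-g\|_\infty>\varepsilon)\le1/5$.

**Theorem 2.3** *Assume (A5) and $n\ge m^{1/(2\gamma)}$.*

*(a) We always have $\mathcal R_m=m^{-1/2+o(1)}$. Moreover, $\mathcal R_m\asymp\sqrt{\log m/m}$ if and only if $r$ is polynomial.*

*(b) Suppose that $\lim_{a\uparrow1}\liminf_m\beta(m^a)/\beta(m)=1$. Then, for $0<\theta_1<1/(2\gamma)<\theta_2$ and all large $m$,*

$$c\,\kappa_m(\beta(m),\theta_1)\le m\mathcal R_m^2\le C\,\kappa_m(\beta(m),\theta_2).$$

*(c) If $r(t)\asymp(\log t)^{-\alpha}$ with $\alpha>1$, then*

$$\mathcal R_m=m^{-1/2}\exp\Big\{\Big(\frac{\log2}{4\alpha\gamma}+o(1)\Big)\frac{\log m}{\log\log m}\Big\}.$$

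**Theorem 2.4** *Assume (A4), (A5) and $2^k=O(n)$. Let $p\ge2$, and let $\varepsilon_m>0$ satisfy $\varepsilon_m\ge\sqrt{\log m/m}$ for large $m$.*

*(a) Assume also (A1)–(A3) with polynomial $r$, and $\sup_{j,x}E|e^{(j)}(x)|^p<\infty$. If*

$$\sum_m2^{k(m)}m^{1-p}\varepsilon_m^{-p}<\infty,\tag{2.4}$$

*then $\|\hat g-g\|_\infty=O(\varepsilon_m+2^{-k\gamma})$ a.s.*

*(b) Let $\mathcal M$ be a set of sample sizes whose designs are pairwise disjoint. Suppose the series in (2.4), restricted to $\mathcal M$, diverges. Then there are i.i.d. centered error curves with $\sup_xE|e^{(1)}(x)|^p\le1$ such that, for $g=0$,*

$$\limsup_m\ \varepsilon_m^{-1}\sup_{1/4\le x\le3/4}|\hat g(x)-g(x)|=\infty\quad\text{a.s.}$$

**Theorem 2.5** *Assume (A1)–(A5). Let the sequence of error curves be strictly stationary, and let $k,n\to\infty$.*

*(a) If $e^{(1)}$ is mean square continuous at $x$, then $\sigma^2=\lim m^{-1}\operatorname{Var}\sum_{j\le m}e^{(j)}(x)$ exists and*

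$$\sqrt m\,\big(\hat g(x)-E\hat g(x)\big)\xrightarrow{d}N(0,\sigma^2).$$

*(b) If moreover $\sigma>0$, $K\to\infty$ and $K=o(m)$, then $P(\tilde g(x)=\hat g(x))\to1$.*

*(c) Suppose that $2^k=O(\min(n,m^d))$, that $\sup_xE|e^{(1)}(x)|^p<\infty$ for some $p>2+2d$, and that $\|e^{(1)}(x)-e^{(1)}(y)\|_2\le C|x-y|^H$ for some $0<H\le1$. Then $\sqrt m(\hat g-E\hat g)$ converges in distribution in $C[0,1]$ to a centered Gaussian process.*

*If $\sqrt m(n^{-\gamma}+2^{-k\gamma})\to0$, then $E\hat g$ may be replaced by $g$.*

**Remark 2.3** The hypotheses of [3, Theorem 2.4] imply ours, after rescaling, with $\gamma=1$ and $r(t)=O(1/t)$. They also require $k=c\log_2n$ and $n=O(m^{d/c})$ with $c\le1/3$ and $d<1/2$. Theorem 2.1 therefore gives the rate $O(2^{-k})$ asserted there, for the estimator $\tilde g$.

For the linear estimator that assertion can fail. Take $1/3\le d<1/2$, $k=\lfloor d\log_2m\rfloor$, $n=8^k$, $s_i=i/n$ and $x_i=(2i-1)/(2n)$. Let $\mathcal M$ contain one $m$ for each $k$. These designs are disjoint, and for $p=2$ and $\varepsilon_m=2^{-k}$ every term of (2.4) is at least $1/8$. So Theorem 2.4(b) applies. The difficulty in [3] is that its bound (3.14), valid at each fixed point, is used uniformly over a growing design.

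**Remark 2.4** For $2^k\asymp m^{1/(2\gamma)}$ and $\varepsilon_m=\sqrt{\log m/m}$, condition (2.4) holds exactly when $p\ge4+1/\gamma$. At this resolution and for Lipschitz $g$, five moments thus give $\hat g$ the optimal almost sure rate under polynomial mixing. Fewer moments do not suffice if all designs are pairwise disjoint.

## 3 Proofs of the main results

We begin with six lemmas. Put $\mu_l=\sum_iw_{li}g(x_i)$ and $\zeta_l^{(j)}=\xi_l^{(j)}-\mu_l=\sum_iw_{li}e^{(j)}(x_i)$. Let $z_l$ be the point of $\mathcal I$ nearest to $2^{-k}l$.

**Lemma 3.1** *Assume (A4) and (A5).*

*(a) We have $\sum_iw_{li}=1$ and $\sum_i|w_{li}|\le C$, and $w_{li}=0$ unless $|x_i-z_l|\le C(2^{-k}+n^{-1})$. For $x\in\mathcal I$, at most $2M+1$ of the values $\phi(2^kx-l)$ are nonzero, and for these $|x-z_l|\le M2^{-k}$.*

*(b) Under (A3), any real numbers $c_l$ satisfy*

$$\Big\|\sum_lc_l\phi(2^k\cdot-l)-g\Big\|_\infty\le C\Big(\max_l|c_l-\mu_l|+2^{-k\gamma}+n^{-\gamma}\Big).$$

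*Proof* The cells $A_i$ partition $\mathbb R$ up to endpoints, which gives the two sums. The support statements hold because projection onto $\mathcal I$ is a contraction that maps $A_i$ onto $[s_{i-1},s_i]$. Hence $|\mu_l-g(x)|\le C(2^{-k}+n^{-1})^\gamma$ whenever $\phi(2^kx-l)\ne0$. Since $\sum_l\phi(2^kx-l)=1$, (b) follows. □

By Minkowski's inequality, $\|\zeta_l^{(j)}\|_p\le C\sup_x\|e^{(j)}(x)\|_p$. For each $l$, the sequence $(\zeta_l^{(j)})_j$ inherits the mixing bounds of the curves.

The next lemma collects known results. Part (a) is Theorem 1.1 of Shao [14], (b) is in Lin and Lu [17], (c) is the Csáki–Fischer theorem (see [16]), and (d) is due to Ibragimov [18].

**Lemma 3.2** *(a) Let $(X_j)$ be centered with $\rho(t)\le r(t)$, and let $q\ge2$. There is $C=C(q,r)$ such that, for every interval $J$ of $L$ indices,*

$$E\Big|\sum_{j\in J}X_j\Big|^q\le C\Big(L^{q/2}\max_{j\in J}\|X_j\|_2^q+L\Lambda_q(L)\max_{j\in J}E|X_j|^q\Big),$$

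*where $\Lambda_q(L)=\exp\{C\sum_{0\le i\le\log_2L}r^{2/q}(2^i)\}$.*

*(b) If $X\in L^p(\mathcal A)$, $Y\in L^q(\mathcal B)$ and $1/p+1/q=1$, then*

$$|\operatorname{cov}(X,Y)|\le4\rho(\mathcal A,\mathcal B)^{2\min(1/p,1/q)}\|X\|_p\|Y\|_q.$$

*(c) If the σ-fields $\mathcal A_i\vee\mathcal B_i$ are independent, then $\rho(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$.*

*(d) Let $(X_j)$ be strictly stationary, centered and square integrable, with $\sum\rho(2^i)<\infty$ and partial sums $S_m$. Then $ES_m^2/m\to\sigma^2\in[0,\infty)$ and $S_m/\sqrt m\xrightarrow{d}N(0,\sigma^2)$.*

Shao states (a) for one sequence. The constant is uniform over all sequences with $\rho\le r$: otherwise, by (c), concatenating independent finite counterexamples would contradict his theorem. Note that $\Lambda_q(L)=L^{o(1)}$, and that $\Lambda_q$ is bounded if $q=2$ or $r$ is polynomial.

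**Lemma 3.3** *For $0<\epsilon<1$ there is $C_\epsilon\ge1$ with the following property. Let $K$ be a power of two, and let $I_1,\dots,I_K$ be indicators with $P(I_u=1)\le2^{-65}$ and $\rho(1)\le2^{-\beta}$, where $\beta\ge64/\epsilon$. Then*

$$P\Big(\sum_uI_u\ge K/4\Big)\le(C_\epsilon\beta/K)^{(1-\epsilon)\beta}.$$

*Proof* We may assume $K\ge\beta$. Put $\delta=2^{-\beta}$, and let $K_0\ge64$ be the power of two in $(\beta/2,\beta]$.

Let $\pi_t$ be the largest probability that $t$ specified indicators all equal 1. Splitting $2t$ indices into the first $t$ and the last $t$ gives

$$\pi_{2t}\le\pi_t^2+\delta\pi_t\le2\max(\pi_t,\delta)^2.$$

By induction, $2\pi_t\le\max(2^{-64t},2\delta)$ for $t=1,2,4,\dots$. Thus $\pi_{K_0/32}\le\delta$ and $\pi_{K_0/16}\le2\delta^2$.

Call a run of $K_0$ consecutive indices *heavy* if it contains at least $K_0/16$ ones. A given run is heavy with probability at most $2^{K_0}\cdot2\delta^2\le2\delta$. Let $J$ be an interval made of $2^s$ successive runs, and let $\bar I_J$ be the average over $J$. If $\bar I_J>1/8$, the proportion of heavy runs exceeds $1/16$. By Markov's inequality, $U_J=(\bar I_J-1/8)_+$ therefore satisfies

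$$P(U_J>0)\le32\delta.\tag{3.1}$$

Let $q=\lceil\beta/\epsilon\rceil$ and $a_s=\max\{EU_J^q:|J|=2^sK_0\}$, so that $a_0\le1$. If $|J|=2^{s+1}K_0$ and $U,V$ correspond to the halves of $J$, then $U_J\le(U+V)/2$. For $0<i<q$, Hölder's inequality and (3.1) give $EU^i\,EV^{q-i}\le32\delta a_s$. By Lemma 3.2(b),

$$EU^iV^{q-i}\le\big(32\delta+4\delta^{2\min(i,q-i)/q}\big)a_s,$$

and this is trivially true for $i=0,q$. The binomial theorem yields

$$a_{s+1}\le\Big[32\delta+8\Big(\frac{1+\delta^{2/q}}2\Big)^q\Big]a_s\le40\,\delta\cosh^q\Big(\frac{\beta\log2}{q}\Big)a_s.$$

As $\cosh y\le e^{y^2/2}$, the hyperbolic factor is at most $2^{\epsilon\beta/2}$. Also $40\le2^{\epsilon\beta/2}$. Hence $a_{s+1}\le2^{-(1-\epsilon)\beta}a_s$. Taking $2^s=K/K_0$, we obtain

$$P\Big(\sum_uI_u\ge K/4\Big)\le8^qa_s\le64^{\beta/\epsilon}(\beta/K)^{(1-\epsilon)\beta}.\qquad\square$$

**Lemma 3.4** *Let $\nu\ge3$ and $2\nu\le t\le m$. There is a strictly stationary sequence of indicators $(\eta_j)$ such that*

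$$\rho(1)\le4\nu2^{-\nu},\qquad \frac t{4m}\le P(\eta_1=1)\le\frac tm,\qquad P(\eta_1=\dots=\eta_m=0)\ge\Big(\frac{2\nu}{e^2t}\Big)^\nu.$$

*Proof* Let $\Psi(y)=y$ for $0\le y\le2\nu$, and $\Psi(y)=2\nu+\nu\log(y/(2\nu))$ for $y>2\nu$. This function is concave, hence subadditive. Consider the stationary renewal process on $\mathbb R$ whose spacings have survival function $e^{-\Psi}$. Their mean is

$$\mu=1+e^{-2\nu}\frac{\nu+1}{\nu-1}\in[1,2].$$

The backward and forward recurrence times $A,R$ at 0 have joint density $\mu^{-1}\Psi'(u+v)e^{-\Psi(u+v)}$ and common marginal density $f=\mu^{-1}e^{-\Psi}$.

Let $\eta_j$ indicate a renewal in $((j-1)t/m,jt/m]$. Then $P(\eta_1=1)=(1-e^{-t/m})/\mu$, which gives the second claim. The third follows from

$$P(R>t)=\mu^{-1}\int_0^\infty e^{-\Psi(t+u)}\,du\ge e^{-\Psi(t)}.$$

The spacings other than the one covering 0 are i.i.d. and independent of $(A,R)$. By Lemma 3.2(c), $\rho(1)$ is at most the maximal correlation of $A$ and $R$. Let $T$ be the operator on $L^2(0,\infty)$ with kernel

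$$T(u,v)=\Psi'(s)\exp\big\{-\Psi(s)+\tfrac12\Psi(u)+\tfrac12\Psi(v)\big\},\qquad s=u+v.$$

Then $\langle F\sqrt f,T(G\sqrt f)\rangle=EF(A)G(R)$. So $T$ is a self-adjoint contraction fixing $\sqrt f$, and the maximal correlation is its norm on the orthogonal complement of $\sqrt f$.

Let $T_0$ be the rank one operator with kernel $e^{-(u+v)/2}$. The two kernels agree for $s\le2\nu$. For $s>2\nu$, concavity and the bound $\Psi'(y)\ge\nu/y$ for $y\ge\nu$ give

$$0\le T(u,v)\le\frac\nu s\,e^{-\Psi(s)+\Psi(s/2)}\le\frac{\nu2^{-\nu}}s.$$

In the same range, $0\le e^{-s/2}\le2\nu e^{-\nu}/s\le\nu2^{-\nu}/s$. By Hilbert's inequality the kernel $1/(u+v)$ has norm $\pi$, so $\|T-T_0\|\le\pi\nu2^{-\nu}$.

Given a unit vector $w\perp\sqrt f$, choose a unit vector $w'=c_1\sqrt f+c_2w$ with $T_0w'=0$. Since $Tw\perp\sqrt f$ and $\|Tw\|\le1$,

$$\|Tw\|^2\le c_1^2+c_2^2\|Tw\|^2=\|Tw'\|^2\le\|T-T_0\|^2.$$

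This proves the first claim. □

**Lemma 3.5** *Let $q\ge4$ be even. Let $Z_1,\dots,Z_D$ be centered, with $|Z_i|\le B$ and $\rho(1)\le2^{-4q}$. Suppose $E(\sum_{i\in J}Z_i)^2\le v|J|$ for every interval $J$. Then, with an absolute constant $C$,*

$$\Big\|\sum_{i=1}^DZ_i\Big\|_q\le C\big(\sqrt{qvD}+qBD^{1/3}\big).$$

*Proof* Assume $v,B>0$, and append zeros so that $D$ is a power of two. For $j\ge2$ define

$$\Gamma_j(L)=\inf\Big\{\lambda^{-j}e^{512vL\lambda^2}:0<\lambda\le\frac1{512BL^{1/3}}\Big\},\qquad G_j(L)=\frac{j!\,\Gamma_j(L)}{256j^2}.$$

We have

$$\Gamma_i(L)\Gamma_{j-i}(L)\le\Gamma_j(2L),\qquad \Gamma_{j-1}(L)\Gamma_{j+1}(L)\le\Gamma_j(L)^2,\qquad \Gamma_j(L)\le2^{-j/3}\Gamma_j(2L).\tag{3.2}$$

To see this, take any $\lambda$ admissible on the right. On the left, use the same $\lambda$ in the first two inequalities and $2^{1/3}\lambda$ in the third.

We claim that every sum $S$ over $L=1,2,4,\dots$ consecutive indices satisfies

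$$ES^j\le G_j(L)\quad\text{for all even }j,\ 2\le j\le q.\tag{3.3}$$

This holds for $j=2$ because $\Gamma_2(L)\ge512vL$. It holds for $L=1$ because $\Gamma_j(1)\ge(512B)^j$ and $j!/j^2\ge1/2$.

Assume (3.3) for $L$. For odd $i$ with $3\le i<q$, the Cauchy–Schwarz inequality and (3.2) give

$$E|S|^i\le\sqrt{G_{i-1}(L)G_{i+1}(L)}\le2G_i(L).$$

Let $U,V$ be adjacent sums of length $L$, and let $j$ be even with $4\le j\le q$. Since $EU=EV=0$,

$$E(U+V)^j=(EU^j+EV^j)+\sum_{i=2}^{j-2}\binom jiEU^i\,EV^{j-i}+\sum_{i=1}^{j-1}\binom ji\operatorname{cov}(U^i,V^{j-i}).$$

By (3.2), the first term is at most $2^{1-j/3}G_j(2L)\le0.8\,G_j(2L)$. The second is at most

$$\frac{4\,j!\,\Gamma_j(2L)}{256^2}\sum_{i=2}^{j-2}\frac1{i^2(j-i)^2}\le\frac{4\,j!\,\Gamma_j(2L)}{256^2}\cdot\frac8{j^2}=\frac18G_j(2L).$$

For the third, put $\tau=2^{-8}$, so that $\rho(1)^{2/j}\le\tau$. Lemma 3.2(b) bounds it by

$$8\big((1+\tau)^j-1\big)G_j(L)\le8j\tau\big((1+\tau)2^{-1/3}\big)^jG_j(2L)\le\frac{j\,0.8^j}{32}G_j(2L)\le0.06\,G_j(2L).$$

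The three constants add up to less than 1, which proves (3.3).

Finally, take $\lambda=\min\{(q/(512vD))^{1/2},(512BD^{1/3})^{-1}\}$ in $\Gamma_q(D)$. This gives $\|\sum_iZ_i\|_q\le eq/\lambda$. □

The last lemma extends a classical tail bound for independent sums (see Nagaev [19]) to every polynomial ρ-mixing rate.

**Lemma 3.6** *Let $p\ge2$ and let $r$ be polynomial. Let $(X_j)$ be centered, with $E|X_j|^p\le1$ and $\rho\le r$. There is $C=C(p,r)$ such that*

$$P\Big(\Big|\sum_{j=1}^mX_j\Big|>t\Big)\le Cmt^{-p}\qquad\text{for }m\ge2,\ t\ge C\sqrt{m\log m}.$$

*Proof* Markov's inequality and Lemma 3.2(a) settle the cases $p=2$ and $m$ bounded. So let $p>2$ and let $m$ be large.

We have $P(\max_j|X_j|>t)\le mt^{-p}$ and $|\sum_jEX_j1_{\{|X_j|\le t\}}|\le m/t\le t/5$. Let $X_j'$ be $X_j1_{\{|X_j|\le t\}}$ minus its mean. Cut $\{1,\dots,m\}$ into consecutive blocks of length $L=\lceil\sqrt m\rceil$, the last possibly shorter. We treat the odd and the even blocks separately.

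For one parity, let $Z_1,\dots,Z_L$ be the block sums of $X_j'/\sqrt L$, padded with zeros. This sequence has $\rho\le r$ and $\rho(1)\le r(L)$. By Lemma 3.2(a), for any fixed $Q>p$,

$$E|Z_i|^p\le C,\qquad E|Z_i|^Q\le C\big(1+L^{1-Q/2}t^{Q-p}\big).$$

Write $Z_i=Z_i'+Z_i''$, where $Z_i'$ is $Z_i1_{\{|Z_i|\le L^{1/7}\}}$ minus its mean. It suffices to show that each of $|\sum Z_i'|$ and $|\sum Z_i''|$ exceeds $t/(5\sqrt L)$ with probability at most $Cmt^{-p}$.

Let $q$ be the largest even integer not exceeding $c\log m$, with $c$ so small that $r(L)\le2^{-4q}$. By Lemma 3.2(a), Lemma 3.5 applies to $(Z_i')$ with $v=C$ and $B=2L^{1/7}$. Since $1/7+1/3<1/2$, it gives $\|\sum Z_i'\|_q\le C\sqrt{qL}$. Thus

$$P\Big(\Big|\sum Z_i'\Big|>\frac t{5\sqrt L}\Big)\le\Big(\frac{C_1\sqrt{m\log m}}t\Big)^q.$$

For $t\ge C_2\sqrt{m\log m}$, this is at most $(C_1/C_2)^{q-p}(C_1\sqrt{m\log m})^pt^{-p}$. As $q\asymp\log m$, it is at most $t^{-p}$ when $C_2$ is large.

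Next, $E(Z_i'')^2\le CL^{-(p-2)/7}$. Lemma 3.2(a) with exponent $Q$ gives

$$P\Big(\Big|\sum Z_i''\Big|>\frac t{5\sqrt L}\Big)\le C\Big(\frac Lt\Big)^Q\big(L^{-(p-2)Q/14}+L^{1-Q/2}\big)+CL^2t^{-p}.$$

Fix $Q$ so large that both powers in the middle parentheses are at most $L^{-p}$. Since $L\le t$, the right side is at most $Cmt^{-p}$. □

*Proof of Theorem 2.1* In both cases $K=m^{o(1)}$, so $h\ge m/(4K)\ge m^a$ for large $m$. By Lemma 3.2(a), $\operatorname{Var}\bar\xi_{l,u}\le C/h$. Hence, for a large constant $C_1$, the indicators

$$I_{l,u}=1\{|\bar\xi_{l,u}-\mu_l|>C_1h^{-1/2}\}$$

have means at most $2^{-65}$. If $\sum_uI_{l,u}<K/4$, then $Q_l^-$ and $Q_l^+$ lie within $C_1h^{-1/2}$ of $\mu_l$, and so does $\tilde\xi_l$. There are $O(m^d)$ indices $l$. By Lemma 3.1(b), it suffices to prove

$$P\Big(\sum_uI_{l,u}\ge K/4\Big)\le m^{-b-d}.\tag{3.4}$$

(a) Put $\beta=\beta(m^a)$. The sequence $(I_{l,u})_u$ has $\rho(1)\le r(h)\le2^{-\beta}$. Choose $\epsilon$ with $(1-\epsilon)\theta=b+d$, and let $C_0=C_\epsilon$. Lemma 3.3 gives (3.4).

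(b) For large $m$, the conditional probability that $I_{l,u}=1$, given any event determined by earlier blocks, is at most $2^{-65}+\varphi(h)\le2^{-8}$. A union bound over sets of $K/4$ blocks bounds the left side of (3.4) by $2^K2^{-2K}\le m^{-\theta}$.

The last assertion follows from Remark 2.2 and the Borel–Cantelli lemma. □

*Proof of Theorem 2.2* It suffices to treat the two terms separately.

Some open interval $J\subset\mathcal I$ of length $1/(n+1)$ contains no design point. With zero errors, the functions $0$ and $\operatorname{dist}(x,\mathbb R\setminus J)^\gamma$ produce the same data. This gives the term $n^{-\gamma}$.

For the other term, fix $\theta<\theta'<1/(2\gamma)$, and put $N=\lceil m^{\theta'}\rceil$ and $\beta=\beta(m)$. We first find a stationary sequence of indicators, with $p_0=P(\eta_1=1)$, such that

$$\rho(1)\le r(m),\qquad P(\eta_1=\dots=\eta_m=0)\ge\frac1N,\qquad \frac{c\,\kappa_m(\beta,\theta)}m\le p_0\le m^{-1+o(1)}.\tag{3.5}$$

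If $\beta\ge\min(1,\theta/2)\log m$, then $\kappa_m(\beta,\theta)\le C\log m$. Take independent indicators with $p_0=1-N^{-1/m}\sim\theta'\log m/m$. This choice, used for all $m$, also covers the subclass with independent curves.

Otherwise $r(m)=2^{-\beta}$. Apply Lemma 3.4 with

$$\nu=\theta'\beta/\theta,\qquad t=2e^{-2}\nu N^{1/\nu}.$$

Here $t\ge2\nu$ because $\log N\ge2\nu$. Also $2e^{-2}\kappa_m(\beta,\theta)\le t=m^{o(1)}$, and $4\nu2^{-\nu}\le2^{-\beta}$ for large $m$. So (3.5) holds.

Take $N$ independent copies $(\eta_{u,j})_{j\le m}$, $1\le u\le N$, of this sequence. Let $\psi_u$ be the symmetric tent function of height 1 supported on $[(u-1)/N,u/N]$. Define

$$Y^{(j)}(x)=p_0^{-1/2}\sum_{u=1}^N\eta_{u,j}\psi_u(x),\qquad j\le m.$$

Let $P_0$ be the law of the array $(\eta_{u,j})$, and let $P_u$ be its law when row $u$ is replaced by zeros. The corresponding regression functions are

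$$g_0=\sqrt{p_0}\sum_v\psi_v,\qquad g_u=g_0-\sqrt{p_0}\,\psi_u.$$

Their Hölder constants are at most $\sqrt{p_0}(2N)^\gamma$, which tends to 0. The error variances are at most 1. Extend each model beyond $j=m$ by independent copies of its first $m$ curves. Then $\rho(s)=0$ for $s\ge m$, and Lemma 3.2(c) gives $\rho(s)\le r(m)\le r(s)$ for $s<m$. All these models therefore belong to $\mathcal P$.

Let $\delta\ge1/N$ be the probability of a zero row, and let $W$ count the zero rows. The mixture $\bar P=N^{-1}\sum_{u\ge1}P_u$ has density $W/(N\delta)$ with respect to $P_0$. Under $P_0$ the variable $W$ is binomial, so

$$\|\bar P-P_0\|_{TV}=\tfrac12E_0|W/(N\delta)-1|\le\tfrac12(N\delta)^{-1/2}\le\tfrac12.$$

For $B=\{\|g^*-g_0\|_\infty<\sqrt{p_0}/2\}$ we obtain $P_0(B^c)+\bar P(B)\ge1/2$. On $B$, we have $\|g^*-g_u\|_\infty\ge\sqrt{p_0}/2$ for every $u\ge1$. Hence, in one of the models, the error is at least $\sqrt{p_0}/2$ with probability at least $1/4$. □

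*Proof of Theorem 2.3* Apply Theorem 2.1(a) with $d=1/(2\gamma)$, $2^k\asymp m^d$ and small $b$. Together with Theorem 2.2, this gives

$$c\,\kappa_m(\beta(m),\theta_1)\le m\mathcal R_m^2\le C\,\kappa_m(\beta(m^a),\theta)\tag{3.6}$$

for any fixed $0<\theta_1<d<\theta$ and $0<a<1$.

(a) The first claim and the sufficiency follow from Remark 2.2. Conversely, suppose $m\mathcal R_m^2=O(\log m)$, and put $y_m=\log m/\beta(m)$. By (3.6), $e^{\theta_1y_m}/y_m$ is bounded, so $y_m$ is bounded. Thus $r(m)\le2^{-\beta(m)}\le m^{-\alpha}$ for some $\alpha>0$ and all large $m$.

(b) In (3.6), choose $\theta<\theta_2$, and then $a$ so close to 1 that $\theta/\beta(m^a)\le\theta_2/\beta(m)$ for large $m$. Since $\beta(m^a)\le\beta(m)$, the claim follows.

(c) Here $\beta(m)\sim\alpha\log\log m/\log2$, so (b) applies. Take logarithms and let $\theta_1,\theta_2\to1/(2\gamma)$. □

*Proof of Theorem 2.4* (a) Apply Lemma 3.6 to a constant multiple of $(\zeta_l^{(j)})_j$. For a large constant $C_1$ and all large $m$,

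$$P\Big(\max_l|\bar\xi_l-\mu_l|>C_1\varepsilon_m\Big)\le C2^km^{1-p}\varepsilon_m^{-p}.$$

The Borel–Cantelli lemma and Lemma 3.1(b) finish the proof.

(b) Choose $1\le a_m\to\infty$ so slowly that the series over $\mathcal M$ still diverges with $a_m\varepsilon_m$ in place of $\varepsilon_m$. Put $T_m=ma_m\varepsilon_m$. After discarding finitely many $m$, we have $T_m^{-p}\le1/m$.

By Lemma 3.1(a) and $2^k=O(n)$, the value $\hat g(y)$ is a linear combination of the sample means at design points within $C_12^{-k}$ of $y$, with weights summing to 1. For each $m\in\mathcal M$, choose at least $c2^k$ points $y_{m,u}\in[1/4,3/4]$ whose neighborhoods of this radius are disjoint. Let $D_{m,u}$ be the set of points of the $m$th design in the neighborhood of $y_{m,u}$. All the sets $D_{m,u}$ are pairwise disjoint.

Take independent variables $X_{m,u}^{(j)}$, equal to $\pm T_m$ with probability $T_m^{-p}/2$ each and to 0 otherwise. Put $e^{(j)}(x)=X_{m,u}^{(j)}$ on $D_{m,u}$, and $e^{(j)}(x)=0$ elsewhere. These curves are i.i.d. and centered, with $E|e^{(j)}(x)|^p\le1$.

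Let $B_{m,u}$ be the event that exactly one of $X_{m,u}^{(1)},\dots,X_{m,u}^{(m)}$ is nonzero. On this event $|\hat g(y_{m,u})|=a_m\varepsilon_m$. The events are independent, and

$$P(B_{m,u})=mT_m^{-p}(1-T_m^{-p})^{m-1}\ge e^{-1}mT_m^{-p}.$$

These probabilities have an infinite sum, so almost surely infinitely many of the events occur. □

*Proof of Theorem 2.5* (a) Lemma 3.1(a) and mean square continuity give $\|\zeta_l^{(j)}-e^{(j)}(x)\|_2\le\delta_m\to0$, uniformly over those $l$ with $\phi(2^kx-l)\ne0$. For these $l$ and every interval $J$, Lemma 3.2(a) yields

$$\Big\|\sum_{j\in J}\big(\zeta_l^{(j)}-e^{(j)}(x)\big)\Big\|_2\le C\delta_m\sqrt{|J|}.\tag{3.7}$$

Hence

$$\sqrt m\,\big(\hat g(x)-E\hat g(x)\big)=m^{-1/2}\sum_{j\le m}e^{(j)}(x)+o_P(1),\tag{3.8}$$

and Lemma 3.2(d) applies.

(b) Fix any sequence $l=l(m)$ with $\phi(2^kx-l)\ne0$. The variables $\sqrt h(\bar\xi_{l,u}-\mu_l)$, $u\le K$, have a common law. Since $h\to\infty$, this law tends to $N(0,\sigma^2)$ by (3.7) and Lemma 3.2(d).

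The proportion of these variables above $\sigma/2$ has mean tending to $P(N(0,1)>1/2)>0.3$. By Lemma 3.2(a), its variance is $O(1/K)$. The same holds for the proportion below $-\sigma/2$. Thus, with probability tending to one,

$$Q_l^-<\mu_l-\frac\sigma{2\sqrt h},\qquad Q_l^+>\mu_l+\frac\sigma{2\sqrt h}.$$

Since $\bar\xi_l-\mu_l=O_P(m^{-1/2})=o_P(h^{-1/2})$, we get $P(\tilde\xi_l=\bar\xi_l)\to1$. At most $2M+1$ indices contribute at $x$, which proves (b).

(c) The finite-dimensional distributions converge by (3.8), Lemma 3.2(d) and the Cramér–Wold device. It remains to prove asymptotic equicontinuity.

Since $p>2+2d$, we can choose $T=m^{1/2-\epsilon}$, $\epsilon>0$, with $m^{1+d}T^{-p}\to0$. Let $\chi(y)=\max(-T,\min(y,T))$ and

$$W_l=m^{-1/2}\sum_{j\le m}\big(\chi(\zeta_l^{(j)})-E\chi(\zeta_l^{(j)})\big).$$

The probability that some $|\zeta_l^{(j)}|$ exceeds $T$ tends to 0. Also $\sqrt m\,|E\chi(\zeta_l^{(j)})|\le C\sqrt m\,T^{1-p}\to0$. Hence $\max_l|W_l-\sqrt m(\bar\xi_l-\mu_l)|=o_P(1)$.

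By Lemma 3.1(a), $\|\zeta_l^{(j)}-\zeta_{l'}^{(j)}\|_2\le C(2^{-k}|l-l'|)^H$. As $\chi$ is a contraction, Lemma 3.2(a) gives, for fixed $q\ge5$ and $l\ne l'$,

$$\|W_l-W_{l'}\|_q\le C(2^{-k}|l-l'|)^H+Cm^{-\epsilon(1-2/q)+o(1)}\le C(2^{-k}|l-l'|)^{H'},$$

where $H'=\min(H,\epsilon/(2d))$. Take $q>1/H'$. Kolmogorov's criterion, applied to the polygonal line through the points $(2^{-k}l,W_l)$, gives

$$\lim_{\delta\downarrow0}\limsup_mE\max_{|l-l'|\le\delta2^k}|W_l-W_{l'}|=0.$$

Finally, $\sum_lW_l\phi(2^kx-l)$ differs from $W_{\lfloor2^kx\rfloor}$ by at most $C\max_{|l-l'|\le M+1}|W_l-W_{l'}|$. This proves the equicontinuity.

The statement on centering follows from Lemma 3.1(b) with $c_l=\mu_l$. □

## 4 Conclusion and discussion

The two mixing conditions treated in parallel in [3] behave differently in uniform estimation. With bounded variances and a sufficiently fine design, $\sum\varphi^{1/2}(2^i)<\infty$ already permits the rate $\sqrt{\log m/m}$. Under ρ-mixing that rate requires a polynomial bound, and any exponent suffices. Pointwise asymptotic normality for stationary, mean square continuous errors needs only $\sum\rho(2^i)<\infty$.

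The results have some limits. The number of blocks in Theorem 2.1(a) is chosen from the bound $r$. When $r$ is not polynomial, Theorem 2.3(b) identifies the critical value $\theta=1/(2\gamma)$, but it does not determine $\mathcal R_m$ up to a constant factor. The least favorable errors in Theorem 2.2 depend on $m$; their $m$ observed curves form a stationary stretch, while the infinite sequence is only identically distributed. A data-driven choice of $K$ and an extension to smoothness $\gamma>1$ are natural next questions.

## References

1. Hart, JD, Wehrly, TE: Kernel regression estimation using repeated measurements data. J. Am. Stat. Assoc. **81**, 1080-1088 (1986)
2. Fraiman, R, Iribarren, GP: Nonparametric regression estimation in models with weak error's structure. J. Multivar. Anal. **37**, 180-196 (1991)
3. Zhou, XC, Lin, JG, Yin, CM: Asymptotic properties of wavelet-based estimator in nonparametric regression model with weakly dependent processes. J. Inequal. Appl. (2013)
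4. Antoniadis, A, Grégoire, G, McKeague, IW: Wavelet methods for curve estimation. J. Am. Stat. Assoc. **89**, 1340-1353 (1994)
5. Zhou, XC, Lin, JG: Asymptotics of a wavelet estimator in the nonparametric regression model with repeated measurements under a NA error process. RACSAM **109** (2015)
6. Li, Y, Hsing, T: Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. Ann. Stat. **38**, 3321-3351 (2010)
7. Berger, M, Hermann, P, Holzmann, H: From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550
8. Dette, H, Hu, Q: Mean estimation in spatial functional data. arXiv:2610.31949
9. Bastian, P, Kutta, T: Simultaneous inference for partially observed functional time series. arXiv:2606.31269
10. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
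11. Lerasle, M, Oliveira, RI: Robust empirical mean estimators. arXiv:1112.3914
12. Lovas, A, Tukora, M: Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974
13. Peligrad, M: On the central limit theorem for ρ-mixing sequences of random variables. Ann. Probab. **15**, 1387-1394 (1987)
14. Shao, QM: Maximal inequalities for partial sums of ρ-mixing sequences. Ann. Probab. **23**, 948-965 (1995)
15. Devroye, L, Lerasle, M, Lugosi, G, Oliveira, RI: Sub-Gaussian mean estimators. Ann. Stat. **44**, 2695-2725 (2016)
16. Bradley, RC: Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surv. **2**, 107-144 (2005)
17. Lin, ZY, Lu, CR: Limit Theory for Mixing Dependent Random Variables. Science Press and Kluwer, Beijing (1996)
18. Ibragimov, IA: A note on the central limit theorem for dependent random variables. Theory Probab. Appl. **20** (1975)
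19. Nagaev, SV: Large deviations of sums of independent random variables. Ann. Probab. **7**, 745-789 (1979)
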